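# Optimal size of the embedding circulant matrix for circularly-symmetric fractional Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the smallest non-negative circulant matrix containing the covariance matrix of $n$ consecutive values of a circularly-symmetric fractional Gaussian noise, all other entries being free. We obtain its order for every admissible value of the asymmetry parameter, and a sharp equivalent near the boundary of the admissible range. On the boundary, the size is asymptotic to a constant times $n\log n$. The constant solves an extremal problem for entire functions, and equals $10/\pi^2$ when $H=3/4$. Modulation does not remove the logarithm, whereas $r$ additional sinusoids divide it by a factor of order $r+1$. We also find the threshold of asymmetry beyond which the usual embedding fails. It is smaller than was previously claimed.

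## 1 Introduction

Complex-valued Gaussian processes describe bivariate signals with a preferred sense of rotation, as met in communications, meteorology and oceanography (see Sykulski and Percival, 2016). The circularly-symmetric fractional Brownian motion of Coeurjolly and Porcu (2016) is the self-similar model of this kind. Besides a Hurst exponent $H$, it has an asymmetry parameter $\eta$, with $|\eta|\le|\tan\pi H|$. This paper studies what the asymmetry costs when the increments are simulated exactly.

The standard method, due to Davies and Harte (1987) and Wood and Chan (1994), places the $n\times n$ covariance matrix in the corner of a non-negative $N\times N$ circulant matrix. A sample path then takes one Fast Fourier Transform (FFT) of length $N$. For real fractional Gaussian noise, $N=2(n-1)$ works for every $H$ (Dietrich and Newsam, 1997; Craigmile, 2003).

Percival (2006) adapted the method to complex sequences. The guarantees of Helgason et al. (2011), which Sykulski and Percival (2016) apply to an improper fractional noise, need either time reversibility or a summable covariance with positive spectral density. They do not cover $\eta\neq0$. Coeurjolly and Porcu (2016) state that the minimal embedding remains valid for all admissible $\eta$ over a wide range of $H$. We shall see that this holds for no $H$.

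When the usual embedding fails, the entries outside the corner can be changed (see e.g. Stein, 2002). For Matérn covariances, Bachmayr et al. (2020) use this freedom to remove a logarithmic factor from the size bound of Graham et al. (2018). For a general Toeplitz matrix with condition number $\kappa$, Dembo et al. (1989) obtained $N=O(\kappa n^2)$, and Newsam and Dietrich (1994) obtained $N=O(\kappa^{1/2}n^{5/4})$.

We ask how small $N$ can be for the circularly-symmetric noise when this freedom is fully used. For $|\eta|=|\tan\pi H|$, the answer is
$$N\sim \frac{4(1+2H)}{\tau_H^2}\,n\log n ,$$
where $\tau_H$ is an extremal constant and $\tau_{3/4}=\pi$. To our knowledge, even the order $n\log n$ is new, as an upper bound and as a lower bound.

Section 2 recalls the model. Section 3 contains the main results. Section 4 deals with the usual embedding, and Section 5 draws the consequences for simulation. All proofs are in the Appendix.

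## 2 Background and notation

Throughout, $H\in(0,1)$ is fixed, $a=1-2H\in(-1,1)$ and $\operatorname{sinc}z=\sin z/z$. Unless otherwise stated, the positive constants $c,C$, and those implied by $\asymp$, depend only on $H$.

For $H\ne1/2$, the circularly-symmetric fractional Gaussian noise has zero pseudo-covariance and covariance
$$\gamma(j)=\sigma^2\{1-i\eta\operatorname{sign}(j)\}\left(|j-1|^{2H}-2|j|^{2H}+|j+1|^{2H}\right),\qquad j\in\mathbb Z. \tag{2.1}$$
We write $\mathbf\Gamma_n=\{\gamma(j-k)\}_{0\le j,k<n}$. It is convenient to use the spectral form
$$\gamma(j)=\int_0^\infty\left(e^{ij\omega}+\varepsilon e^{-ij\omega}\right)\operatorname{sinc}^2(\omega/2)\,\omega^a\,d\omega,\qquad 0\le\varepsilon\le1. \tag{2.2}$$
The regularized integral of $e^{it\omega}\omega^{-1-2H}$ over $(0,\infty)$ is $\Gamma(-2H)(-it)^{2H}$. Taking second differences in $t$ shows that (2.2) equals (2.1), with
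$$\sigma^2=\frac{\pi(1+\varepsilon)}{2\Gamma(2H+1)\sin\pi H},\qquad \eta=\frac{1-\varepsilon}{1+\varepsilon}\tan\pi H. \tag{2.3}$$
Scaling and complex conjugation do not affect our questions, so (2.2) covers all admissible parameters. It also defines the model for $H=1/2$.

We have $\gamma(j)=\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)d\omega$, where
$$f(\omega)=g(\omega)+\varepsilon g(-\omega),\qquad g(\omega)=4\sin^2(\omega/2)\sum_{k:\ \omega+2\pi k>0}(\omega+2\pi k)^{a-2}.$$
In particular,
$$g(\omega)\asymp\omega^a\ \text{ and }\ g(-\omega)\asymp\omega^2\ \text{ on }(0,\pi],\qquad g(\omega)\sim\omega^a\ \text{ as }\omega\downarrow0. \tag{2.4}$$
The results are expressed through
$$L=L(n,\varepsilon)=1+\min\{\log(1/\varepsilon),\ (1+2H)\log n\}.$$
Since $e^{-L}\asymp\varepsilon+n^{a-2}\asymp f(-1/n)/f(1/n)$, the number $L$ measures the jump of $\log f$ at the origin, seen at the resolution of $n$ observations.

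**Example 2.1 (One-sided noise).** If $\varepsilon=0$, that is $|\eta|=|\tan\pi H|$, the continuous-time process has positive frequencies only. Negative frequencies enter the sampled process through aliasing, and $L\sim(1+2H)\log n$.

**Example 2.2 (Strongly asymmetric noise).** If $\varepsilon>0$ is small and $n\ge\varepsilon^{-1/(1+2H)}$, then $L=1+\log(1/\varepsilon)$ is large and does not depend on $n$.

Finally, $\mathcal B(\alpha)$ denotes the set of entire functions $G$, real on $\mathbb R$, such that $|G(z)|\le A(1+|z|)^Ae^{\alpha|\operatorname{Im}z|}$ for some $A$. By the Paley–Wiener–Schwartz theorem, these are the real functions whose distributional Fourier transform is supported in $[-\alpha,\alpha]$.

## 3 Size of the embedding circulant matrix

### 3.1 Simulation from a finite set of frequencies

We say that a finite set $\Omega\subset\mathbb R/2\pi\mathbb Z$ *carries* $\mathbf\Gamma_n$ if there are weights $p_\omega\ge0$ such that
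$$\gamma(j)=\sum_{\omega\in\Omega}p_\omega e^{ij\omega},\qquad |j|<n. \tag{3.1}$$
With independent standard circular normal variables $\zeta_\omega$, the formula
$$Z(j)=\sum_{\omega\in\Omega}\sqrt{p_\omega}\,\zeta_\omega e^{ij\omega},\qquad j=0,\dots,n-1, \tag{3.2}$$
then gives an exact sample path. As $\mathbf\Gamma_n$ is invertible, $\Omega$ must have at least $n$ points.

Let $\Omega_N=\{2\pi k/N:0\le k<N\}$. This grid carries $\mathbf\Gamma_n$ if and only if $\mathbf\Gamma_n$ is the top left corner of a non-negative $N\times N$ circulant matrix, whose eigenvalues are then the $Np_\omega$. We call such a matrix an *embedding of size $N$*. Modulating the process, as Percival (2006) does, replaces $\Omega_N$ by a translate $\phi+\Omega_N$.

### 3.2 Order of magnitude

The first result allows for both a modulation and $r$ frequencies off the grid.

**Proposition 3.1.** *There are $c,C>0$ such that the following holds for all $\varepsilon\in[0,1]$, all $\phi\in\mathbb R$ and all integers $N\ge n\ge1$ and $r\ge0$.*

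*(i) If the union of $\phi+\Omega_N$ and at most $r$ further frequencies carries $\mathbf\Gamma_n$, then $N(r+1)\ge cnL$.*

*(ii) If $N\ge Cn$ and $N(r+1)\ge CnL$, then some such union carries $\mathbf\Gamma_n$.*

*In particular, the smallest embedding has size of order $nL$, with or without modulation.*

### 3.3 The sharp constant

Put $I(F)=\int_0^\infty F(u)u^a\,du$. Let $\mathcal F_\tau$ be the set of entire functions $F$ such that
$$y\mapsto F(y^2)\text{ belongs to }\mathcal B(2\tau),\qquad I(|F|)<\infty,\qquad F(k)\ge0\text{ for all }k\in\mathbb Z.$$
Define
$$\tau_H=\inf\{\tau>0:\ I(F)<0\text{ for some }F\in\mathcal F_\tau\}.$$

**Proposition 3.2.** *Let $q_H$ be the first positive zero of the Bessel function $J_{2-2H}$. Then $0<\tau_H\le q_H$. Moreover, $\tau_{3/4}=q_{3/4}=\pi$.*

The next statement is the main result of the paper.

**Proposition 3.3.** *Let $0<\tau_-<\tau_H<\tau_+$. There is $L_0=L_0(H,\tau_-,\tau_+)$ such that, whenever $L(n,\varepsilon)\ge L_0$:*

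*(i) $\mathbf\Gamma_n$ has no embedding of size $N\le4nL/\tau_+^2$;*

*(ii) $\mathbf\Gamma_n$ has an embedding of every size $N\ge4nL/\tau_-^2$.*

**Remark 3.4.** Equation (3.1) is a positive quadrature formula for the weight $f$. On an interval, Wilson (1970) showed that positive equispaced formulas of degree $n$ need of the order of $n^2$ nodes, because of the endpoints. Informally, a jump by a factor $e^L$ acts as an endpoint of limited strength: it shrinks the relevant frequency scale from $1/n$ to $1/(nL)$.

**Remark 3.5.** Several of our tools are borrowed. Deriving positive quadrature from duality and a Bernstein inequality is classical (see Mhaskar et al., 2001). For fixed $\varepsilon>0$, the weight $f$ is doubling, and the inequalities of Mastroianni and Totik (2000) give $N=O(n)$ in this way. For $\varepsilon=0$ it is not doubling, and Lemma A.3 takes their place. Localized test functions that force a node into an interval are used by Gilboa and Peled (2017). The Bessel function in Proposition 3.2 comes from extremal problems of Logan type (see Gorbachev et al., 2020). Confluent hypergeometric functions, such as that of Lemma A.4, are the usual local model for a weight with a jump (Its and Krasovsky, 2008).

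## 4 Non-negativeness of the usual embedding

Let $H\ne1/2$. Coeurjolly and Porcu (2016) use the circulant matrix $\mathbf C_m$ of size $2m+1$ filled with $\gamma(-m),\dots,\gamma(m)$, and suggest increasing $m$ if an eigenvalue is negative. Define
$$z_k=(k\pi)^{2H-1}+(2H-1)\int_0^{k\pi}u^{2H-2}(e^{iu}-1)\,du,\qquad \eta_H=\inf_{k\ge1}\frac{\operatorname{Re}z_k}{|\operatorname{Im}z_k|}.$$

**Proposition 4.1.** *We have $0<\eta_H<|\tan\pi H|$. If $|\eta|<\eta_H$, then $\mathbf C_m$ is non-negative for all large $m$. If $|\eta|>\eta_H$, then $\mathbf C_m$ has a negative eigenvalue for all large $m$.*

The term $k=1$, evaluated by its power series, gives $\eta_{0.2}<0.681$ and $\eta_{0.8}<0.520$. In both cases the model is defined up to $|\eta|=0.726\ldots$

**Remark 4.2.** This contradicts Section 5.1.2 of Coeurjolly and Porcu (2016, version of April 2016), which rests on their Propositions 4.1(ii) and 4.2. In the proof of the former, the matrix $\mathbf M(0)$ is in fact diagonal. For $H<1/2$ and $\eta\neq0$, their lower bound $A_m$ tends to $-2\sum_{j\ge1}|\operatorname{Im}\gamma(j)|<0$. In the latter, the conjugate Dirichlet kernel takes negative values of order $m$, which the stated condition does not account for.

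## 5 Applications

### 5.1 Back to the examples

Let $N_{\min}$ be the smallest size of an embedding of $\mathbf\Gamma_n$. For the one-sided noise of Example 2.1, Propositions 3.2 and 3.3 give
$$\lim_{n\to\infty}\frac{N_{\min}}{n\log n}=\frac{4(1+2H)}{\tau_H^2}\ge\frac{4(1+2H)}{q_H^2}.$$
For $H=3/4$, this reads
$$N_{\min}\sim\frac{10}{\pi^2}\,n\log n .$$
No cut-off, smoothing window or numerical optimization of the free entries can therefore produce an embedding of size $O(n)$.

In Example 2.2, $N_{\min}/n\sim4\tau_H^{-2}\log(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$. With well-chosen free entries, sizes close to $Pn$ thus reach values of $\eta$ exponentially close, in $P$, to the boundary. The usual embedding stops at $\eta_H$ however large $m$ is.

### 5.2 Cost of a sample path

Once the weights are known, (3.2) takes one FFT and $r$ sinusoids, hence $O(N\log N+nr)$ operations. By Proposition 3.1(ii), we may take for $N$ a power of two of order $n$, and $r=O(\log n)$. The cost per path is then $O(n\log n)$, uniformly in $\eta$. By Proposition 3.1(i), this order of $r$ cannot be reduced for the one-sided noise.

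The additional frequencies are given in Section A.2. The weights are obtained by duality. They can be computed once from the linear program (3.1), but we do not give a fast algorithm for this step. Nor do we have a closed form for $\tau_H$ when $H\ne3/4$.

## Appendix A. Proofs

We write $G^+,G^-\ge0$ for the positive and negative parts of $G$, and we set
$$\widehat G(k)=\int G(x)e^{ikx}dx,\qquad A_\pm(G)=\int_0^\infty|G(\pm x)|x^a\,dx.$$
Sets of frequencies are identified with $2\pi$-periodic subsets of $\mathbb R$. We also put
$$B=2L/\pi,\qquad h=2\pi n/N,\qquad\text{so that}\quad Bh=4nL/N.$$

### A.1 Auxiliary lemmas

A weight $v>0$ is called *moderate* if $v(0)=1$ and $v(x)\le v(y)(1+|x-y|)^5$ for all $x,y$. Let $[G]_v=\int|G|v+\sup|G|v$.

**Lemma A.1.** *Let $K$ be a Schwartz function, $v$ a moderate weight and $b>-1$. Let $w\asymp|x|^b$ on $[-1,1]$ and $w\asymp v$ elsewhere. Let $U$ be real and continuous, with $\int|U|w<\infty$, and suppose that $E=U-K*U$ is $C^1$. Put $\mathcal N=\int|U|w+[E]_v+[E']_v$. Then*
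$$[U]_v+[U']_v\le C\mathcal N.$$
*If moreover $0<\ell\le1$, and each point of a measurable set $D$ is within $\ell$ of a point where $U\ge0$, then $\int_DU^-w\le C\ell\mathcal N$. Here $C$ depends only on $K$, $b$ and the constants implied in the assumption on $w$.*

*Proof.* Since $v$ is moderate, $[K*U]_v+[K'*U]_v\le C_1\int|U|v<\infty$, with $C_1\ge1$. For $t=1/(4C_1)$, this gives
$$\int_{-t}^t|U|v\le\tfrac12\int|U|v+[E]_v.$$
Outside $[-t,t]$ we have $v\le Cw$. Hence $\int|U|v\le C\mathcal N$, and the first assertion follows.

On $D$ we have $U^-(x)\le\int_{x-\ell}^{x+\ell}|U'|$. Integrate this against $w$, using the bound on $\sup|U'|v$ for $|x|\le1$ and Fubini's theorem for $|x|>1$. ∎

If $G\in\mathcal B(\alpha)$, then $G=K*G$ whenever $\widehat K=1$ near $[-\alpha,\alpha]$. Take $v=(1+|x|)^b$ with $-1<b\le3$. If each point of $D$ is within $\ell\le1$ of a point where $G\ge0$, we obtain
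$$\int_DG^-(x)|x|^b\,dx\le C_{\alpha,b}\,\ell\int_{\mathbb R}|G(x)||x|^b\,dx. \tag{A.1}$$

The next lemma translates (3.1) into statements about entire functions.

**Lemma A.2.** *(i) If $\Omega$ does not carry $\mathbf\Gamma_n$, there is $S\in\mathcal B(1)$, non-negative on $n\Omega$, such that*
$$A_+(S)+\varepsilon A_-(S)=1,\qquad A_+(S^-)+\varepsilon A_-(S^-)>\tfrac12,\qquad A_-(S)\le Ce^L. \tag{A.2}$$

*(ii) Suppose that $\Omega$ carries $\mathbf\Gamma_n$. Let $M\ge n/(2\pi)$ and $W_M(x)=M^af(x/M)$. If $S\in\mathcal B(n/M)$ is non-negative on $M\Omega$ and $|S(x)|\le Q(1+|x|)^{-6}$ on $\mathbb R$, then*
$$\int_0^{\pi M}S(x)W_M(x)\,dx\ge-CQe^{-L}.$$

*Proof.* (i) By Farkas' lemma, some real trigonometric polynomial $T$ of degree less than $n$ is non-negative on $\Omega$ and satisfies $\int_{-\pi}^\pi Tf<0$. Let
$$S(x)=T(x/n)\operatorname{sinc}^2\{x/(2n)\}\in\mathcal B(1).$$
By (2.2), $\int_0^\infty\{S(x)+\varepsilon S(-x)\}x^adx<0$. After normalizing $T$, we get the first two relations in (A.2).

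For the third, note that $A_\pm(S)=n^{1+a}\int_{-\pi}^\pi|T(\omega)|g(\pm\omega)d\omega$. The trigonometric polynomial $T_1=T\sin^2(\omega/2)$ has degree at most $n$ and a double zero at $0$. Bounding its coefficients gives $\sup|T_1''|\le Cn^3\int|T_1|$. By Taylor's formula, $\sup|T|\le Cn^3\int_{-\pi}^\pi|T|\omega^2$. Splitting the next integral at $|\omega|=1/n$, we find
$$\int_{-\pi}^\pi|T||\omega|^a\le Cn^{2-a}\int_{-\pi}^\pi|T|\omega^2.$$
By (2.4), $c\omega^2\le g(\pm\omega)\le C|\omega|^a$ on $[-\pi,\pi]$. Hence $A_-(S)\le Cn^{2-a}A_+(S)\le Cn^{1+2H}$. Since also $A_-(S)\le1/\varepsilon$, the claim follows.

(ii) The Fourier transform of $S(M\,\cdot)$ is continuous and vanishes outside $(-n,n)$. Thus $T(\omega)=\sum_kS\{M(\omega+2\pi k)\}$ is a trigonometric polynomial of degree less than $n$, non-negative on $\Omega$. By (3.1), $\int_{-\pi}^\pi Tf\ge0$, that is, $\int_{\mathbb R}SW_M\ge0$.

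On $(-\pi M,0)$ we have $W_M(x)\le C(\varepsilon|x|^a+M^{a-2}x^2)$. The integral of $W_M$ over a period is at most $CM^{1+a}$. So the integral of $|S|W_M$ outside $(0,\pi M)$ is at most
$$CQ(\varepsilon+M^{a-2}+M^{a-5})\le CQe^{-L}.\qquad∎$$

The central step is the change of variable
$$\xi(x)=\int_0^x\sqrt{1+B/t}\,dt,\qquad x\ge0,$$
whose inverse we denote by $X$. As a function of $\xi$, the restriction of $S$ to the positive half-line turns out to be band-limited, up to an error which is exponentially small in $L$.

**Lemma A.3.** *Let $S\in\mathcal B(1)$ satisfy (A.2).*

*(i) Let $0<\ell\le1$, and let $D\subset(0,\infty)$ be measurable. Suppose that for each $x\in D$ there is $x'\ge0$ with $S(x')\ge0$ and $|\xi(x)-\xi(x')|\le\ell$. Then $\int_DS^-(x)x^adx\le C\ell$.*

*(ii) Any sequence of such functions with $L\to\infty$ has a subsequence along which*
$$L^{-1-a}S(t/B)\to U_\infty(2\sqrt t)\quad\text{locally uniformly in }t\in\mathbb R,$$
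*for some even $U_\infty\in\mathcal B(1)$.*

*Proof.* *Step 1: a Fourier identity.* Put
$$x(\zeta)=\tfrac B2(\cosh\zeta-1),\qquad\Phi(\zeta)=\tfrac B2(\zeta+\sinh\zeta),\qquad\Psi(s)=\tfrac B2(s-\sinh s).$$
Differentiation shows that $\xi(x(s))=\Phi(s)$ for $s\ge0$. Also $\Phi(s+i\pi)=\Psi(s)+iL$. On $\mathbb R$, the map $\Phi$ is an increasing bijection and $\Psi$ is a decreasing one. We may therefore define even continuous functions $U,V$ of polynomial growth by
$$U(\Phi(s))=L^{-1-a}S(x(s)),\qquad V(\Psi(s))=L^{-1-a}S(x(s+i\pi)).$$
For $\zeta=s+it$ with $0\le t\le\pi$, we have
$$|\operatorname{Im}x(\zeta)|=\tfrac B2|\sinh s|\sin t\le\tfrac B2(t+\cosh s\sin t)=\operatorname{Im}\Phi(\zeta).$$

Let $\varphi(z)=\int\rho(k)e^{ikz}dk$, with $\rho\in C_c^\infty(1,\infty)$. In the upper half-plane, $|\varphi(z)|=O\{(1+|z|)^{-p}e^{-\operatorname{Im}z}\}$ for every $p$. Hence the entire function $S(x(\zeta))\varphi(\Phi(\zeta))\Phi'(\zeta)$ decays rapidly at both ends of the strip $0\le t\le\pi$. Cauchy's theorem gives
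$$\int U(\xi)\varphi(\xi)\,d\xi=-\int V(\xi)\varphi(\xi+iL)\,d\xi.$$
Since $U$ and $V$ are even, $\widehat U=-e^{-L|k|}\widehat V$ as distributions on $\{|k|>1\}$.

For $0<\delta\le1$, choose $\widehat K_\delta$ smooth, real and even, equal to $1$ for $|k|\le1+\delta$ and to $0$ for $|k|\ge1+2\delta$. Then
$$U=K_\delta*U+G_\delta*V,\qquad\text{where }\ \widehat G_\delta=-(1-\widehat K_\delta)e^{-L|k|}. \tag{A.3}$$
The function $G_\delta$ is analytic for $|\operatorname{Im}z|<L$. Integrate by parts seven times in the inversion formula, and use $(1+\delta)(1-\delta/4)\ge1+\delta/2$. This yields
$$|G_\delta(z)|+|G_\delta'(z)|\le C_\delta L^7e^{-(1+\delta/2)L}(1+|z|)^{-7},\qquad|\operatorname{Im}z|\le\delta L/4. \tag{A.4}$$

*Step 2: weights.* Since $\xi(x)\asymp x+\sqrt{Lx}$, we have $X(\xi)\asymp\xi^2/(L+\xi)$ and $X'(\xi)\asymp\xi/(L+\xi)$. Put
$$w(\xi)=L^{1+a}X(|\xi|)^aX'(|\xi|)\asymp|\xi|^{2a+1}(1+|\xi|/L)^{-1-a},$$
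$$v(\xi)=(1+|\xi|)^{2a+1}(1+|\xi|/L)^{-1-a}.$$
These weights satisfy the assumptions of Lemma A.1 with $b=2a+1$, uniformly in $L\ge1$. Moreover,
$$\int|U|w=2A_+(S)\le2,\qquad(1+|\xi|)^{-1}\le v(\xi)\le L^{1+a}(1+|\xi|)^a.$$

On the upper side of the strip, let $y=-x(s+i\pi)=\frac B2(\cosh s+1)$. Then $|d\Psi|\le|dy|$ and $c(1+|\Psi|)\le y\le CL(1+|\Psi|)$. Thus $(1+|\Psi|)^a\le CLy^a$, and
$$\int|V|v\le CL\,A_-(S)\le CLe^L.$$
By (A.4), the function $E_\delta=G_\delta*V$ satisfies
$$[E_\delta]_v+[E'_\delta]_v\le C_\delta L^8e^{-\delta L/2}.$$
The same bounds show that $E_\delta\to0$ uniformly on compact subsets of $\mathbb C$ as $L\to\infty$.

We now apply Lemma A.1 to (A.3) with $\delta=1$, so that $\mathcal N\le C$. Its second assertion is (i), written in the variable $\xi$. Its first assertion gives $|U(\xi)|+|U'(\xi)|\le C(1+|\xi|)$.

*Step 3: compactness.* By the Arzelà–Ascoli theorem, a subsequence of the functions $U$ converges locally uniformly on $\mathbb R$ to an even function $U_\infty$ of at most linear growth. Each $K_\delta$ is entire and decays rapidly on horizontal strips. Hence $K_\delta*U\to K_\delta*U_\infty$ locally uniformly on $\mathbb C$. By (A.3), $U_\infty=K_\delta*U_\infty$ for every $\delta$, so $U_\infty\in\mathcal B(1)$.

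The identity
$$L^{-1-a}S(x(\zeta))=(K_1*U+E_1)(\Phi(\zeta))$$
holds for real $\zeta$. It extends analytically to the disc $|\zeta|<1/4$, on which $|\Phi|<L/4$. For bounded real $t$, of either sign, take $\zeta=2\operatorname{arsinh}(\sqrt t/B)$. Then $x(\zeta)=t/B$ and $\Phi(\zeta)\to2\sqrt t$ uniformly. This proves (ii). ∎

We record how these bounds apply to a grid. Suppose that $S$ satisfies (A.2) and is non-negative on a translate of $h\mathbb Z$, with $h\le1$. By (A.1),
$$\varepsilon A_-(S^-)\le Ch\,\varepsilon\{A_+(S)+A_-(S)\}\le Ch. \tag{A.5}$$
For $x\ge0$, the interval $[x,x+h]$ contains a grid point, and
$$\xi(x+h)-\xi(x)\le h+2h\sqrt{B/(x+h)}. \tag{A.6}$$

The next lemma supplies test functions with the right growth on the negative half-line.

**Lemma A.4.** *For $\beta>0$ there is $\psi_\beta\in\mathcal B(1)$ such that $\psi_\beta(0)=1$ and*
$$x\psi_\beta''+\tfrac12\psi_\beta'+(x+\beta)\psi_\beta=0.$$
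*It satisfies $\psi_\beta^2\le1$ on $[0,\infty)$ and $\psi_\beta^2\le C(1+\beta)e^{\pi\beta}$ on $\mathbb R$.*

*Proof.* Let
$$Y(x)=\int_{\mathbb R}\cos(x\tanh s+\beta s)(\cosh s)^{-1/2}\,ds.$$
Then $Y\in\mathcal B(1)$, and $|Y|\le C$ on $\mathbb R$. Integrating the $s$-derivative of $\sin(x\tanh s+\beta s)(\cosh s)^{-1/2}$ over $\mathbb R$ gives the differential equation for $Y$. By the beta integral and Stirling's formula,
$$Y(0)=(2\pi)^{-1/2}\left|\Gamma\left(\tfrac14+\tfrac{i\beta}2\right)\right|^2\ge c(1+\beta)^{-1/2}e^{-\pi\beta/2}.$$
So $\psi_\beta=Y/Y(0)$ satisfies the bound on $\mathbb R$.

The function $p(y)=\psi_\beta(y^2)$ solves $p''=-4(y^2+\beta)p$. Hence $p^2+p'^2/\{4(y^2+\beta)\}$ is non-increasing for $y\ge0$. It equals $1$ at $y=0$, which gives the bound on $[0,\infty)$. ∎

The last lemma shows that the strict inequality in the definition of $\tau_H$ can be relaxed.

**Lemma A.5.** *If $F\in\mathcal F_\tau$, $F\not\equiv0$ and $I(F)\le0$, then $\tau\ge\tau_H$.*

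*Proof.* Suppose that $\tau+\delta<\tau_H$ for some $\delta>0$. Let $\chi(u)=\{\int\rho(t)\cos(t\sqrt u)dt\}^2$, with $\rho\in C_c^\infty(0,\delta/2)$ real and non-zero. Then $\chi\ge0$ on $\mathbb R$, and $\chi(y^2)$ is a Schwartz function in $\mathcal B(\delta)$.

For every integer $p\ge0$ and every real $s$, the function $(1+su^{2p}\chi)^2F$ belongs to $\mathcal F_{\tau+\delta}$. Its integral $I$ is therefore non-negative, and it vanishes at $s=0$. So the coefficient of $s$ is zero: the function $F_p=u^{2p}\chi F\in\mathcal F_{\tau+\delta}$ has $I(F_p)=0$. Equivalently, $I(F_p^-)=I(|F_p|)/2$.

Every $y\ge R\ge1$ is within $1/R$ of the square root of an integer. Applying (A.1) to $F_p(y^2)$, with $b=2a+1$, we get
$$\int_{R^2}^\infty F_p^-(u)u^a\,du\le C'R^{-1}I(|F_p|),$$
where $C'$ does not depend on $p$ or $R$. For a fixed large $R$, the interval $[0,R^2]$ thus contributes at least a quarter of $\int_0^\infty u^{2p+a}\chi|F|\,du$, for every $p$. This is impossible as $p\to\infty$, because $\chi F$ does not vanish identically on $(2R^2,\infty)$. ∎

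### A.2 Proof of Proposition 3.1

(i) Since $N\ge n$, we may assume that $L$ is large. As $L\le1+3\log n$, we then have $2L\le\pi n$. Put $y(x)=\sqrt{x(x+L)}$. We first show that there is a constant $R\ge2$ with the following property.

*If $\Omega$ carries $\mathbf\Gamma_n$ and $2R\le y_0\le L$, then $n\Omega$ contains a point $x>0$ with $|y(x)-y_0|<R$.*

Let $x_1,x_2>0$ be the points where $y$ takes the values $y_1=y_0-R$ and $y_2=y_0+R$. Put
$$S(x)=(x-x_1)(x-x_2)\left\{\operatorname{sinc}^6\frac{y-y_0}{12}+\operatorname{sinc}^6\frac{y+y_0}{12}\right\}^2.$$
The expression in braces is even in $y$, so it is entire in $x$ and real on $\mathbb R$. Since $y=\pm x+O(L)$ on $\mathbb C$, we have $S\in\mathcal B(1)$. Also $S\ge0$ on $\mathbb R\setminus(x_1,x_2)$.

For real $x$ we have $|\operatorname{Im}y|\le L/2$. For $|x|\ge4L$, the number $y$ is real and $|y\pm y_0|\ge|x|/2$. Therefore $|S(x)|\le CL^8e^{L/2}(1+|x|)^{-6}$ on $\mathbb R$. If $n\Omega$ misses $(x_1,x_2)$, Lemma A.2(ii) with $M=n$ gives
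$$\int_0^{\pi n}SW_n\ge-CL^8e^{-L/2}. \tag{A.7}$$

On $(0,\pi n)$ we have
$$W_n(x)\,dx\asymp x^adx\asymp y^{2a+1}(x+L)^{-1-a}dy,\qquad x-x_j=\frac{y^2-y_j^2}{x+x_j+L}.$$
Let $d=|y-y_0|$ and $\Delta=y_0^{2a+3}L^{-a-3}\ge L^{-4}$. We split the integral in (A.7) into three ranges, with constants independent of $R$.

- The range $d\le1$ contributes at most $-cR^2\Delta$.
- On $1<d<R$, we have $S\le0$.
- On $d\ge R$, we have $|y^2-y_j^2|\le Cy_0d^2$, so $S\le Cy_0^2L^{-2}d^{-8}$. Treating $y<y_0/2$ and $y\ge y_0/2$ separately, we get $\int_{d\ge R}d^{-8}y^{2a+1}dy\le Cy_0^{2a+1}$. This range contributes at most $C\Delta$.

For a suitable $R$, the integral is at most $-L^{-4}$. This contradicts (A.7) for large $L$, and the property is proved.

Now let $p=2(r+1)$. If $2Rp>L$, then $N(r+1)\ge nL/(4R)$ and we are done. Otherwise, apply the property with $y_0=2Rj$ for $j=1,\dots,p$. We get $p$ distinct points of $n\Omega$. They lie in $(0,2L)$, so they come from distinct frequencies. They also satisfy $x\le y^2/L\le9R^2p^2/L$. Counting the grid points in this range gives
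$$p\le r+1+\frac{9R^2p^2}{Lh}.$$
Hence $r+1\ge Lh/(36R^2)$, which is the assertion.

(ii) Let $\ell\in(0,1]$ be a small constant, fixed below. Assume that $h\le\ell/2$, and put $\rho=16Bh/\ell^2$. By (A.6), every $x\ge0$ with $x+h\ge\rho h$ is within $\ell$, in the variable $\xi$, of a non-negative point of $n(\phi+\Omega_N)$.

If $\rho\le1$, this covers all $x\ge0$, and we take $\Omega=\phi+\Omega_N$. If $\rho>1$, we add the frequencies
$$X(j\ell)/n,\qquad j=0,1,\dots,\lfloor\rho\rfloor.$$
They cover the remaining values of $x$, because $\xi(\rho h)\le\rho h+2\sqrt{B\rho h}\le\rho\ell$. Their number is at most $3\rho-1$. This is at most $r$ as soon as $N(r+1)\ge192\,nL/\ell^2$.

Suppose that $\Omega$ does not carry $\mathbf\Gamma_n$, and take $S$ from Lemma A.2(i). Lemma A.3(i) and (A.5) give
$$\tfrac12<A_+(S^-)+\varepsilon A_-(S^-)\le C\ell.$$
This is false if $\ell$ is small enough in terms of $H$. ∎

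### A.3 Proof of Proposition 3.2

Let $F\in\mathcal F_\tau$ with $\tau\le1/2$. The function $y\mapsto F\{y^2/(4\tau^2)\}$ belongs to $\mathcal B(1)$ and is non-negative on $2\tau\mathbb Z$. By (A.1) with $b=2a+1$, we have $I(F^-)\le C\tau I(|F|)$. So $I(F)\ge0$ when $\tau$ is small, and $\tau_H>0$.

Next let $\nu=1+a=2-2H$, $q=q_H$ and
$$F(u)=\frac{u^{1-\nu}J_\nu(q\sqrt u)^2}{u-1}.$$
This function is entire. It is $u/(u-1)$ times the square of a real entire function, so it is non-negative on $\mathbb R\setminus(0,1)$. Since $F(u)u^a=O(u^{-3/2})$ at $+\infty$, it belongs to $\mathcal F_q$.

We use Hankel's formula for the modified Bessel functions $I_\nu,K_\nu$ (Watson, 1944, §13.53):
$$\int_0^\infty\frac{yJ_\nu(y)^2}{y^2+z^2}\,dy=I_\nu(z)K_\nu(z),\qquad\operatorname{Re}z>0.$$
Take $z=\delta+iq$ and let $\delta\downarrow0$. The right-hand side tends to $0$, because $J_\nu(q)=0$. Since $|y^2+z^2|\ge|y^2-q^2|$, the left-hand side tends to $I(F)/2$ by dominated convergence. Thus $I(F)=0$, and Lemma A.5 gives $\tau_H\le q_H$.

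Finally, let $H=3/4$, so that $a=-1/2$ and $q_H=\pi$. If $F\in\mathcal F_\tau$ with $\tau<\pi$, then $F(y^2)$ is integrable on $\mathbb R$, and its Fourier transform is supported inside $(-2\pi,2\pi)$. Poisson's summation formula gives
$$I(F)=\int_{\mathbb R}F(y^2)\,dy=\sum_{k\in\mathbb Z}F(k^2)\ge0.$$
Hence $\tau_{3/4}\ge\pi$. ∎

### A.4 Proof of Proposition 3.3

(i) Write $\tau=\tau_+$. Take $F$ with $I(F)<0$ in a class $\mathcal F_{\tau'}$ with $\tau'<\tau$. After multiplying it by $\operatorname{sinc}^2(t\sqrt u)$ with $t$ small, we may assume that $F(y^2)$ is integrable on $\mathbb R$. By Fourier inversion, there are $\theta_1<1$ and a real continuous $\varphi\not\equiv0$ such that
$$F(u)=\int_0^{\theta_1}\varphi(\theta)\{2\cos^2(\theta\tau\sqrt u)-1\}\,d\theta.$$
We turn $F$ into a test function for Lemma A.2(ii). Constants may now depend on $F$, $\tau$ and the parameters $\delta,\kappa>0$ below, but not on $n$, $\varepsilon$ or $N$.

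Suppose that $n\le N\le4nL/\tau^2$. Then $h\ge h_0$, where $h_0=\pi\tau^2/(2L)$. With the functions of Lemma A.4, put
$$P_\theta(u)=\psi_{\theta L/\pi}(\theta h_0u/2),\qquad\chi(u)=\operatorname{sinc}^8\left\{\delta\sqrt{u(1+u/L^2)}\right\},$$
$$S(u)=\chi(u)\int_0^{\theta_1}\Big[\varphi(\theta)\{2P_\theta(u)^2-1\}+\kappa(1+u^2)|\varphi(\theta)|\{2P_\theta(u)^2+1\}\Big]d\theta.$$
We choose $\delta$ so small that
$$\theta_1+4\delta<1,\qquad16\delta\le(1-\theta_1)\pi\tau^2,\qquad I\{F\operatorname{sinc}^8(\delta\sqrt u)\}<0.$$

*Type.* We have $P_\theta^2\in\mathcal B(\theta_1h_0)$ and $\chi\in\mathcal B(8\delta/L)$. Hence $S\in\mathcal B(h_0)\subset\mathcal B(h)$.

*Size.* On $\mathbb R$, we have $P_\theta^2\le CLe^{\theta_1L}$ and $0\le\chi\le e^{4\delta L}$. For $|u|\ge2L^2$, we also have $\chi\le CL^8u^{-8}$. Hence
$$|S(u)|\le Q(1+|u|)^{-6},\qquad Q=CL^{17}e^{(\theta_1+4\delta)L}=o(e^L).$$
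For $u\ge0$, we have $P_\theta^2\le1$ and $\chi\le C(1+u)^{-4}$. There, $|S(u)|\le C(1+u)^{-2}$.

*Limit.* The function $p(y)=P_\theta(y^2)$ solves
$$p''=-\theta^2(\tau^2+h_0^2y^2)p,\qquad p(0)=1,\quad p'(0)=0.$$
As $L\to\infty$ we have $h_0\to0$. So $P_\theta(u)\to\cos(\theta\tau\sqrt u)$, locally uniformly in $u\in\mathbb C$ and uniformly in $\theta$. Thus $S$ tends to a function $S_\infty$ which satisfies, for $u\ge0$,
$$S_\infty(u)\le\operatorname{sinc}^8(\delta\sqrt u)\Big\{F(u)+3\kappa(1+u^2)\int|\varphi|\Big\}.$$
We choose $\kappa$ so small that $I(S_\infty)<0$.

*Sign.* If $\kappa(1+u^2)\ge1$, the integrand defining $S(u)$ is non-negative. At each of the finitely many remaining integers $k$, the integral tends to a limit which is at least $F(k)+\kappa\int|\varphi|>0$. So $S\ge0$ on $\mathbb Z$ for large $L$.

Assume that embeddings of such sizes $N$ exist along a sequence with $L\to\infty$. Lemma A.2(ii), with $M=N/(2\pi)$, gives $\int_0^{N/2}SW_M\ge-o(1)$. Now $M\to\infty$. By (2.4), $W_M(u)\le Cu^a$ on $(0,N/2)$, and $W_M(u)\to u^a$ for each $u>0$. Dominated convergence gives $I(S_\infty)\ge0$, a contradiction.

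(ii) Suppose that there is a sequence of triples $(n,\varepsilon,N)$, with $L\to\infty$ and $Bh\le\tau_-^2$, for which no embedding exists. By Proposition 3.1(ii) with $r=0$, the quantity $Bh$ stays away from $0$. Passing to a subsequence, we may assume that $Bh\to\tau^2$ with $0<\tau\le\tau_-$. In particular $h\to0$.

Take $S$ from Lemma A.2(i), and put $F_L(u)=h^{1+a}S(hu)$. By Lemma A.3(ii), along a further subsequence,
$$F_L(u)\to F(u)=(\pi\tau^2/2)^{1+a}\,U_\infty(2\tau\sqrt u)$$
locally uniformly on $\mathbb R$. The function $F$ is entire and non-negative on $\mathbb Z$, and $F(y^2)\in\mathcal B(2\tau)$. By (A.2), $I(|F_L|)\le1$ and $I(F_L^+)<1/2$. Fatou's lemma gives $F\in\mathcal F_\tau$ and $I(F^+)\le1/2$.

It remains to show that the negative part does not escape to infinity. Let $R$ be large. By (A.6), Lemma A.3(i) applies to $D=(Rh,\infty)$ with $\ell=h+2\sqrt{Bh/R}$. Together with (A.2) and (A.5), it gives
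$$\int_0^RF_L^-(u)u^a\,du\ge\tfrac12-Ch-C\sqrt{Bh/R}.$$
Letting $L\to\infty$ and then $R\to\infty$, we obtain $I(F^-)\ge1/2$. Thus $F\not\equiv0$ and $I(F)\le0$. Lemma A.5 gives $\tau\ge\tau_H$, a contradiction. ∎

### A.5 Proof of Proposition 4.1

By conjugation, we may assume (2.3). Let $\omega_k=2\pi k/(2m+1)$ and $\mathcal R(j)=\operatorname{Re}\gamma(j)$. The eigenvalues of $\mathbf C_m$ are $\lambda_k=\sum_{|j|\le m}\gamma(j)e^{-ij\omega_k}$, for $|k|\le m$. The sum for $k=0$ telescopes to $2\sigma^2\{(m+1)^{2H}-m^{2H}\}>0$. Since $f$ is smooth away from $2\pi\mathbb Z$, we have for $1\le k\le m$
$$\lambda_{\pm k}=2\pi f(\pm\omega_k)-2\operatorname{Re}\Big\{(1\pm i\eta)\sum_{j>m}\mathcal R(j)e^{ij\omega_k}\Big\}. \tag{A.8}$$
The sequence $\mathcal R(j)\sim2H(2H-1)\sigma^2j^{2H-2}$ is monotone for $j\ge1$. Summation by parts therefore gives
$$\Big|\sum_{j>p}\mathcal R(j)e^{ij\omega}\Big|\le Cp^{2H-2}/\omega,\qquad p\ge1,\quad0<\omega\le\pi. \tag{A.9}$$

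The Gamma integral gives $z_k\to z_\infty=\Gamma(2H)(\sin\pi H-i\cos\pi H)$, and
$$z_\infty-z_k=(2H-1)\int_{k\pi}^\infty u^{2H-2}e^{iu}\,du.$$
Fix $k$ and let $m\to\infty$. By Riemann sums, with (A.9) controlling the tail, the sum in (A.8) divided by $\omega_k^a$ tends to $2H\sigma^2(z_\infty-z_k)$. By (2.3) and (2.4), $2\pi f(\pm\omega_k)/\omega_k^a$ tends to $4H\sigma^2\operatorname{Re}\{(1\pm i\eta)z_\infty\}$. Hence
$$\lambda_{\pm k}/\omega_k^a\to4H\sigma^2(\operatorname{Re}z_k\mp\eta\operatorname{Im}z_k). \tag{A.10}$$

If $|\eta|>\eta_H$, one of these limits is negative, as required.

If $|\eta|<\eta_H$, they are all positive. Letting $k\to\infty$ in the definition of $\eta_H$ shows that $\eta_H\le|\tan\pi H|$, so $\varepsilon>0$. By (A.8) and (A.9),
$$\lambda_{\pm k}\ge(c\varepsilon-Ck^{2H-2})\,\omega_k^a.$$
This is positive for all $k$ beyond a bound which does not depend on $m$. The finitely many other eigenvalues are positive for large $m$, by (A.10).

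Next, $\operatorname{Re}z_k>0$ for every $k$. For $H<1/2$, this is clear from the definition. For $H>1/2$, integration by parts gives
$$\operatorname{Re}z_k=(2H-1)(2-2H)\int_0^{k\pi}u^{2H-3}\sin u\,du>0.$$
Since also $\operatorname{Re}z_\infty>0$, we have $\eta_H>0$.

Finally, a non-negative $\mathbf C_m$ is an embedding of $\mathbf\Gamma_{m+1}$ of size less than $2(m+1)$. By Proposition 3.1(i), this forces $L(m+1,\varepsilon)\le C$. For a small fixed $\varepsilon>0$, that inequality fails for all large $m$. The corresponding $\eta$ therefore satisfies $\eta_H\le|\eta|<|\tan\pi H|$. ∎

## References

Bachmayr, M., Graham, I. G., Nguyen, V. K. and Scheichl, R. (2020). Unified analysis of periodization-based sampling methods for Matérn covariances. *SIAM J. Numer. Anal.* 58.

Coeurjolly, J.-F. and Porcu, E. (2016). Fast and exact simulation of complex-valued stationary Gaussian processes through embedding circulant matrix. arXiv:1604.00362.

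Craigmile, P. F. (2003). Simulating a class of stationary Gaussian processes using the Davies–Harte algorithm, with application to long memory processes. *J. Time Ser. Anal.* 24.

Davies, R. B. and Harte, D. S. (1987). Tests for Hurst effect. *Biometrika* 74.

Dembo, A., Mallows, C. L. and Shepp, L. A. (1989). Embedding nonnegative definite Toeplitz matrices in nonnegative definite circulant matrices, with application to covariance estimation. *IEEE Trans. Inform. Theory* 35.

Dietrich, C. R. and Newsam, G. N. (1997). Fast and exact simulation of stationary Gaussian processes through circulant embedding of the covariance matrix. *SIAM J. Sci. Comput.* 18.

Gilboa, S. and Peled, R. (2017). Chebyshev-type quadratures for doubling weights. *Constr. Approx.* 45. arXiv:1507.01505.

Gorbachev, D. V., Ivanov, V. I. and Tikhonov, S. Yu. (2020). Uncertainty principles for eventually constant sign bandlimited functions. *SIAM J. Math. Anal.* 52. arXiv:1904.11328.

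Graham, I. G., Kuo, F. Y., Nuyens, D., Scheichl, R. and Sloan, I. H. (2018). Analysis of circulant embedding methods for sampling stationary random fields. *SIAM J. Numer. Anal.* 56.

Helgason, H., Pipiras, V. and Abry, P. (2011). Fast and exact synthesis of stationary multivariate Gaussian time series using circulant embedding. *Signal Process.* 91.

Its, A. and Krasovsky, I. (2008). Hankel determinant and orthogonal polynomials for the Gaussian weight with a jump. *Contemp. Math.* 458.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16.

Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70.

Newsam, G. N. and Dietrich, C. R. (1994). Bounds on the size of nonnegative definite circulant embeddings of positive definite Toeplitz matrices. *IEEE Trans. Inform. Theory* 40.

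Percival, D. B. (2006). Exact simulation of complex-valued Gaussian stationary processes via circulant embedding. *Signal Process.* 86.

Stein, M. L. (2002). Fast and exact simulation of fractional Brownian surfaces. *J. Comput. Graph. Statist.* 11.

Sykulski, A. M. and Percival, D. B. (2016). Exact simulation of noncircular or improper complex-valued stationary Gaussian processes using circulant embedding. arXiv:1605.05278.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edn. Cambridge University Press.

Wilson, M. W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* 7.

Wood, A. T. A. and Chan, G. (1994). Simulation of stationary Gaussian processes in $[0,1]^d$. *J. Comput. Graph. Statist.* 3.
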